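# A SHORT PROOF OF THE ISO-DEPTH ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iso-depth scores a point on a manifold by its halfspace depth in an ISOMAP embedding and extends the score to new points with a neural network. We give an elementary proof of its out-of-sample error bound under the original assumptions. Halfspace depth is affine invariant, so the embedding needs no rigid alignment. The eigenvector equation of classical scaling directly supplies an affine alignment that is accurate at every sample point. This removes both the Procrustes analysis and the passage from mean square coordinate error to depth error. It also removes one of the two terms in the original bound. The resulting rate is $(\log n/n)^{1/(d+2)}$, which matches the original rate for intrinsic dimension $d\le4$ and improves it for $d\ge5$.

## 1 INTRODUCTION

When data lie on a folded surface, ambient distance can misrepresent which observations are central. Anonymous (2026) addresses this with Iso-depth. The method unfolds the sample by ISOMAP (Tenenbaum et al., 2000), computes the halfspace depth of each unfolded point, and regresses these depths on the observations. The main result, Theorem 4 of that paper, bounds the root mean square prediction error by

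$$O_p\left\{\left(\frac{\log n}{n}\right)^{2/(3d)}+\left(\frac{\log n}{n}\right)^{1/(d+2)}\right\}.\tag{1}$$

The original proof, which is the only one we know, rests on a sequence of earlier results. Bernstein et al. (2000) compare graph and geodesic distances. Arias-Castro et al. (2020) sharpen the comparison, prove a Procrustes perturbation theorem, and deduce root mean square bounds for classical scaling and ISOMAP. Such bounds allow a few points to be badly placed. Anonymous (2026) therefore truncates the coordinate errors, which produces the factor $2/3$ in the first exponent of (1). The statistical part of the proof uses a VC maximal inequality, Bernstein's inequality, and the network covering bound of Nakada & Imaizumi (2020).

Our proof replaces the Procrustes and truncation steps by two identities. Classical scaling diagonalizes a matrix $\mathbf Z\mathbf Z^\top+\mathbf E$, where $\mathbf Z$ holds the centered true coordinates and every entry of $\mathbf E$ is small. For a rescaled eigenvector matrix $\mathbf U$ and $\mathbf A=\mathbf Z^\top\mathbf U$, its output satisfies

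$$\hat{\mathbf Z}=\mathbf Z\mathbf A+\mathbf E\mathbf U,\qquad \mathbf A^\top\mathbf A=\mathbf I-\mathbf U^\top\mathbf E\mathbf U.$$

The first identity shows that the output is a linear image of the truth, up to a small error in each row. The second shows that this linear map is invertible and well conditioned. Since depth is unchanged by invertible linear maps, all the depth labels are accurate simultaneously.

Row-wise control of eigenvectors is an established technique. Cape et al. (2019, Remark 3.2 and Theorem 4.2) start from the same eigenvector equation and obtain a deterministic bound after orthogonal alignment. This is the closest precedent for our Lemma 6. Vishwanath & Arias-Castro (2025) prove row-wise bounds for classical scaling under random noise. Rubin-Delanchy (2020) observes that many uses of a spectral embedding are unaffected by an unknown linear map. Our contribution is to use this freedom to avoid the perturbation theory altogether in the analysis of Iso-depth.

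The other estimates are proved directly, using Cauchy–Schwarz, Markov's inequality, and union bounds. Apart from elementary linear algebra and probability, the proof cites one fact: the chord–arc inequality (2), which is the metric form of the reach assumption. An inequality of this kind also underlies the original proof.

## 2 METHODS

### 2.1 POPULATION-LEVEL SETTING

Let $X\sim P_X$ take values in a manifold $M\subset\mathbb R^p$ with geodesic distance $d_M$. Let $\phi$ map $M$ onto $S\subset\mathbb R^d$, and write $Z=\phi(X)$, with law $P_Z$. The dimensions $d$ and $p$ are fixed. The halfspace depth of $z$ under a law $P$ is

$$D_H(z,P)=\inf_{\|u\|=1}P\{y:u^\top y\le u^\top z\}.$$

An invertible affine map permutes the halfspaces. Applying it to both $z$ and $P$ therefore preserves $D_H$ (Donoho & Gasko, 1992). The target function is $f_0(x)=D_H(\phi(x),P_Z)$.

A closed set $M$ has reach at least $\tau$ if every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. By Theorem 1 of Boissonnat et al. (2019), such a set satisfies

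$$d_M(x,y)\le2\tau\arcsin\frac{\|x-y\|}{2\tau}\qquad\text{for }x,y\in M,\ \|x-y\|<2\tau.\tag{2}$$

### 2.2 ISOMAP

Let $X_1,\dots,X_n$ be i.i.d. from $P_X$, and put $Z_i=\phi(X_i)$. The graph $G_n$ has an edge of length $\|X_i-X_j\|$ whenever this length is at most $r_n$. Write $\gamma_{ij}$ for its shortest-path distances, and set

$$\mathbf B=-\tfrac12\mathbf H(\gamma_{ij}^2)\mathbf H,\qquad \mathbf H=\mathbf I-n^{-1}\mathbf 1\mathbf 1^\top.$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the largest eigenvalues of $\mathbf B$, with orthonormal eigenvectors $v_1,\dots,v_d$. The estimated coordinates $\hat Z_1,\dots,\hat Z_n$ are the rows of

$$\hat{\mathbf Z}=[\sqrt{\lambda_1}\,v_1,\dots,\sqrt{\lambda_d}\,v_d].$$

### 2.3 SAMPLE-LEVEL DEPTH

The depth labels are

$$Y_i=D_H\Big(\hat Z_i,\ \frac1n\sum_{j=1}^n\delta_{\hat Z_j}\Big).$$

They may be defined arbitrarily if $G_n$ is disconnected or $\lambda_d\le0$. The proof shows that the probability of this event tends to zero.

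## 3 CONVERGENCE RATE

Throughout, let

$$s_n=\left(\frac{\log n}{n}\right)^{1/d},\qquad h_n=\left(\frac{\log n}{n}\right)^{1/(d+2)}.$$

"With high probability" means with probability tending to one. The letter $C$ denotes a constant that does not depend on $n$ and may change between occurrences.

**Theorem 1 (Uniform error of the depth labels)** *Suppose*

1. *$M$ is a compact connected $C^2$ submanifold with boundary, of reach at least $\tau>0$;*
2. *$S$ is compact and convex with nonempty interior, and $\|\phi(x)-\phi(y)\|=d_M(x,y)$ for all $x,y\in M$;*
3. *$P_Z$ has a density that is at least $p_{\min}>0$ on $S$;*
4. *$r_n\asymp(\log n/n)^{1/(2d)}$;*
5. *for some $K<\infty$ and every unit vector $u$, the variable $u^\top Z$ has a density bounded by $K$.*

*Then, with high probability,*

$$\max_{i\le n}|Y_i-f_0(X_i)|\le Ch_n.$$

These are the assumptions of Theorems 2 and 3 of Anonymous (2026). The proof shows that all squared graph distances are accurate to $O(s_n)$. After an affine map, the same is true of all coordinates. Each halfspace in the definition of depth then needs to be shifted by only $O(s_n)$. Appendix A contains the details.

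## 4 OUT-OF-SAMPLE SCORING

Let $\mathcal F_n$ consist of the ReLU networks $\mathbb R^p\to\mathbb R$ that have at most $L_n$ layers and at most $W_n$ nonzero parameters, each in $[-B_n,B_n]$. Here $L_n,W_n,B_n\ge1$. With $\Pi(t)=\max\{0,\min\{1,t\}\}$, the estimator is

$$\hat f=\Pi\circ\tilde f,\qquad \tilde f\in\operatorname*{arg\,min}_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n\{f(X_i)-Y_i\}^2.$$

Its error is measured by $\mathcal E(f)=\{\int(f-f_0)^2\,dP_X\}^{1/2}$.

**Theorem 2 (Out-of-sample error)** *Suppose the assumptions of Theorem 1 hold. Let $W_n\asymp(n/\log n)^{d/(d+2)}$, $L_n=O(1)$, and $B_n=O(W_n^\beta)$ for some $\beta>0$. Suppose also that*

$$\inf_{f\in\mathcal F_n}\ \sup_{x\in\operatorname{Supp}(P_X)}|f(x)-f_0(x)|=O(W_n^{-1/d}).$$

*Then, with high probability,*

$$\mathcal E(\hat f)\le C\left(\frac{\log n}{n}\right)^{1/(d+2)}.$$

The hypotheses, including the approximation condition and exact minimization, are those of Theorem 4 of Anonymous (2026). The conclusion implies (1) for every $d$. It is strictly stronger for $d\ge5$, where $2/(3d)<1/(d+2)$.

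## 5 CONCLUSION AND LIMITATIONS

ISOMAP distances are accurate for every pair of points, and the eigenvector equation carries this accuracy to every embedded point. Retaining this uniformity shortens the analysis of Iso-depth and shows that the embedding does not affect the final rate. Appendix B recovers the original paper's intermediate theorems from the same calculations.

As in the original theorem, the manifold must be isometric to a convex set of known dimension, and the approximation power of the networks is assumed. We do not treat the separate conditional extension to noisy observations, and we do not claim that the rate is optimal.

## A PROOFS AND ERROR DECOMPOSITION

### A.1 NOTATION AND ERROR DECOMPOSITION

We take $n$ large and drop the subscript from $s,h,r,W,L,B$. The scales satisfy

$$r^2\asymp s\le h,\qquad W\asymp h^{-d},\qquad h^{-d}\,\frac{\log n}{n}=h^2.$$

For matrices, $\|\cdot\|$ is the operator norm. Write $\|\cdot\|_n$ for the root mean square over the sample, and let $\rho=\max_i|Y_i-f_0(X_i)|$.

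We begin with the usual least squares comparison, as does Anonymous (2026). The approximation condition gives $f^*\in\mathcal F_n$ with $\|f^*-f_0\|_n\le Ch$ almost surely. Since $f_0$ takes values in $[0,1]$ and $\tilde f$ is a minimizer,

$$\|\hat f-f_0\|_n\le\|\tilde f-f_0\|_n\le\|\tilde f-Y\|_n+\rho\le\|f^*-Y\|_n+\rho\le Ch+2\rho.\tag{3}$$

Step 1 bounds $\mathcal E(\hat f)$ in terms of the left side. Step 2 bounds $\rho$ under the assumptions of Theorem 1.

### A.2 STEP 1: FROM IN-SAMPLE TO OUT-OF-SAMPLE ERROR

We round the network parameters in the standard way (Schmidt-Hieber, 2020; Nakada & Imaizumi, 2020) and apply Chernoff's argument for a lower tail.

**Lemma 3** *Under the assumptions of Theorem 2, with high probability, every $f\in\mathcal F_n$ satisfies*

$$\mathcal E(\Pi\circ f)\le\sqrt2\,\|\Pi\circ f-f_0\|_n+Ch.$$

**Proof** A hidden unit with zero bias and zero incoming weights has no effect. By deleting or adding such units, we may give every hidden layer width $W$. Each unit then has at most $m=W+p+1$ parameters. Put $b=mB$ and $\kappa=1+\max_{x\in M}\|x\|_\infty$. Round every parameter toward zero to a multiple of $\zeta=1/(nL\kappa b^L)$.

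By induction, for inputs in $M$, the units in layer $\ell$ are bounded by $\kappa b^\ell$ in both networks and differ by at most $\ell\zeta\kappa b^\ell$. Indeed, layer $\ell$ multiplies the previous error by at most $b$, and its own rounding adds at most $m\zeta\kappa b^{\ell-1}\le\zeta\kappa b^\ell$. Thus rounding changes the output by at most $1/n$.

A rounded network is determined by its number of layers and by the positions and values of at most $W$ parameters. There are at most $Lm^2$ positions and $2B/\zeta+1$ values, and both counts are polynomially bounded in $n$. Hence the number of rounded networks is $N\le n^{CW}$.

Fix a rounded network $f$, and let $g=(\Pi\circ f-f_0)^2$, which takes values in $[0,1]$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^{-g(X)}\le e^{-\mathbb Eg(X)/2}$. By independence,

$$\mathbb E\exp\Big\{\frac n2\,\mathbb Eg(X)-\sum_{i=1}^ng(X_i)\Big\}\le1.$$

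By Markov's inequality and a union bound, with probability at least $1-1/n$, all rounded networks satisfy

$$\mathbb Eg(X)\le\frac2n\sum_{i=1}^ng(X_i)+\frac{2\log(nN)}{n}.$$

The last term is at most $Ch^2$. Take square roots and undo the rounding, which costs at most $3/n\le Ch$. ∎

### A.3 STEP 2(A): SAMPLING ERROR

For a unit vector $u$, let $F_u$ be the distribution function of $u^\top Z$, and let $F_{n,u}$ be that of the sample $u^\top Z_1,\dots,u^\top Z_n$. Each $F_u$ is $K$-Lipschitz. Set

$$R_n=\sup_{u,t}|F_{n,u}(t)-F_u(t)|.$$

Only accuracy $h$ is needed, so counting points in cells, as in Dudley (1969), can replace VC theory.

**Lemma 4** *With high probability, $R_n\le(K+1)h$.*

**Proof** Partition $S$ into $J\le Ch^{-d}$ Borel cells $S_j$ of diameter at most $h$. Let $P_n$ be the empirical law of the $Z_i$, and put $V=\sum_j|P_n(S_j)-P_Z(S_j)|$. By Cauchy–Schwarz,

$$\mathbb EV\le\sum_j\sqrt{P_Z(S_j)/n}\le\sqrt{J/n}\le Ch/\sqrt{\log n}.$$

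So $V\le h$ with high probability.

The cells that meet $\{z:u^\top z\le t\}$ cover its intersection with $S$ and lie in $\{z:u^\top z\le t+h\}$. On their union, $P_n$ and $P_Z$ differ by at most $V$. Applying this at $t$ and at $t-h$ gives

$$F_u(t-h)-V\le F_{n,u}(t)\le F_u(t+h)+V.$$

Hence $R_n\le Kh+V$. ∎

### A.4 STEP 2(B): EMBEDDING ERROR

The next estimate is known. The path construction goes back to Bernstein et al. (2000), its second-order accuracy is due to Arias-Castro et al. (2020), and the coverage argument follows Anonymous (2026). Working with squared distances lets us obtain the second-order bound from one telescoping sum.

**Lemma 5** *With high probability, $G_n$ is connected and*

$$\max_{i,j}\big|\gamma_{ij}^2-\|Z_i-Z_j\|^2\big|\le Cs.$$

**Proof** *Coverage.* Let $\Delta=\operatorname{diam}S$ and $c=p_{\min}\operatorname{vol}(S)$, and define $t$ by $ct^d=2\log n/n$. For $z\in S$, the ball of radius $t\Delta$ about $z$ contains $z+t(S-z)$, which lies in $S$ by convexity. So this ball has probability at least $ct^d$, and it misses the sample with probability at most $n^{-2}$. Take a union bound over a $t\Delta$-net of $S$ with at most $Ct^{-d}\le Cn$ points. With high probability, every point of $S$ is then within $a=2t\Delta\le Cs$ of some $Z_i$.

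*Upper bound.* Fix $i,j$, and put $k=\lceil2\Delta/r\rceil$ and $w=(Z_j-Z_i)/k$. For $\ell=0,\dots,k$, choose a sample point $Z_i+\ell w+\xi_\ell$ with $\|\xi_\ell\|\le a$ and $\xi_0=\xi_k=0$. Consecutive points are at distance at most $r/2+2a\le r$. Ambient distances do not exceed geodesic distances, so these points give a walk from $i$ to $j$ in $G_n$. By Cauchy–Schwarz,

$$\gamma_{ij}^2\le k\sum_{\ell=1}^k\|w+\xi_\ell-\xi_{\ell-1}\|^2=\|Z_i-Z_j\|^2+k\sum_{\ell=1}^k\|\xi_\ell-\xi_{\ell-1}\|^2,$$

because the cross terms telescope to zero. The last term is at most $4k^2a^2\le Cs^2/r^2\le Cs$.

*Lower bound.* By (2) and the inequality $\arcsin x\le x+x^3$ on $[0,1]$, the geodesic distance across any edge is at most $1+r^2/(4\tau^2)$ times its length. Summing along a shortest path gives $\|Z_i-Z_j\|\le(1+Cs)\gamma_{ij}$. Therefore $\gamma_{ij}^2\ge\|Z_i-Z_j\|^2-2Cs\Delta^2$. ∎

The following deterministic lemma is the central step.

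**Lemma 6 (Affine recovery of every point)** *Let $\omega^2>0$ be the smallest eigenvalue of $n^{-1}\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^\top$, where $\bar Z$ is the sample mean. Suppose*

$$\max_{i,j}\big|\gamma_{ij}^2-\|Z_i-Z_j\|^2\big|\le\varepsilon\le\omega^2/8.$$

*Then $\lambda_d>0$, and some invertible affine map $T$ satisfies*

$$\max_i\|T(\hat Z_i)-Z_i\|\le4\varepsilon/\omega.$$

**Proof** Let $\mathbf Z$ have rows $(Z_i-\bar Z)^\top$. Expanding the squares gives $-\frac12\mathbf H(\|Z_i-Z_j\|^2)\mathbf H=\mathbf Z\mathbf Z^\top$. Multiplication by $\mathbf H$ on either side at most doubles the largest absolute entry of a matrix. Hence

$$\mathbf B=\mathbf Z\mathbf Z^\top+\mathbf E,\qquad|\mathbf E_{ij}|\le2\varepsilon.$$

Each row of $\mathbf E$ has norm at most $2\varepsilon\sqrt n$, and $\|\mathbf E\|\le2\varepsilon n$. Every unit vector $v$ in the $d$-dimensional column space of $\mathbf Z$ satisfies $v^\top\mathbf Bv\ge n\omega^2-2\varepsilon n$. By the min–max principle, $\lambda_d\ge n\omega^2/2$.

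Put $\mathbf U=[v_1/\sqrt{\lambda_1},\dots,v_d/\sqrt{\lambda_d}]$ and $\mathbf A=\mathbf Z^\top\mathbf U$, so that $\|\mathbf U\|^2\le2/(n\omega^2)$. The equations $\mathbf B\mathbf U=\hat{\mathbf Z}$ and $\mathbf U^\top\mathbf B\mathbf U=\mathbf I$ become

$$\hat{\mathbf Z}=\mathbf Z\mathbf A+\mathbf E\mathbf U,\qquad\mathbf A^\top\mathbf A=\mathbf I-\mathbf U^\top\mathbf E\mathbf U.\tag{4}$$

Since $\|\mathbf U^\top\mathbf E\mathbf U\|\le4\varepsilon/\omega^2\le1/2$, the matrix $\mathbf A$ is invertible and $\|\mathbf A^{-1}\|\le\sqrt2$. Each row of $\hat{\mathbf Z}\mathbf A^{-1}-\mathbf Z=\mathbf E\mathbf U\mathbf A^{-1}$ therefore has norm at most

$$2\varepsilon\sqrt n\cdot\frac{\sqrt2}{\omega\sqrt n}\cdot\sqrt2=\frac{4\varepsilon}{\omega}.$$

Take $T(y)=(\mathbf A^{-1})^\top y+\bar Z$. ∎

### A.5 STEP 2(C): ERROR IN THE DEPTH LABELS

**Proof of Theorem 1** Since $Z$ is bounded and has a density, its covariance is finite and positive definite. By the law of large numbers, $\omega$ converges in probability to a positive constant. Lemmas 5 and 6 thus give, with high probability, points $\tilde Z_i=T(\hat Z_i)$ with

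$$\eta:=\max_i\|\tilde Z_i-Z_i\|\le Cs.$$

For every $i$ and every unit vector $u$,

$$F_{n,u}(u^\top Z_i-2\eta)\le\frac1n\#\{j:u^\top\tilde Z_j\le u^\top\tilde Z_i\}\le F_{n,u}(u^\top Z_i+2\eta).\tag{5}$$

Both outer terms are within $R_n+2K\eta$ of $F_u(u^\top Z_i)$, whose infimum over $u$ is $f_0(X_i)$. By affine invariance, the infimum of the middle term is $Y_i$. Hence

$$\rho\le R_n+2K\eta.\tag{6}$$

Lemma 4 and $s\le h$ give $\rho\le Ch$ with high probability. ∎

### A.6 STEP 3: THE FINAL BOUND

**Proof of Theorem 2** Apply Lemma 3, then (3), then Theorem 1. With high probability,

$$\mathcal E(\hat f)\le\sqrt2\,\|\hat f-f_0\|_n+Ch\le2\sqrt2\,\rho+Ch\le Ch.\qquad∎$$

## B THE ORIGINAL INTERMEDIATE BOUNDS

Nothing above depends on this appendix. It shows that Theorems 1–3 of Anonymous (2026) also follow from the same calculations.

**Rigid alignment.** Let $\delta$ be the minimum root mean square distance between the $Z_i$ and a rigid image of the $\hat Z_i$. Let $\mathbf Q$ be the orthogonal factor in the polar decomposition of $\mathbf A$. By (4), every singular value $\sigma$ of $\mathbf A$ satisfies $|\sigma-1|\le|\sigma^2-1|\le4\varepsilon/\omega^2$. Thus every row of

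$$\hat{\mathbf Z}-\mathbf Z\mathbf Q=\mathbf Z(\mathbf A-\mathbf Q)+\mathbf E\mathbf U$$

has norm at most $4\Delta\varepsilon/\omega^2+3\varepsilon/\omega=O_p(s)$. In particular $\delta=O_p(s)$, which is their Theorem 2.

**Depth perturbation.** The $n^{-1/2}$ terms in their Theorems 1 and 3 come from the classical VC bound $R_n=O_p(n^{-1/2})$, valid for every law in fixed dimension (van der Vaart & Wellner, 1996). Their Theorem 1 follows because $\sup_z|D_H(z,P_n)-D_H(z,P_Z)|\le R_n$. Their Theorem 3 concerns $T_{2,i}=D_H(Z_i,P_n)-Y_i$. By (6),

$$\max_i|T_{2,i}|\le2R_n+2K\eta=O_p\left\{n^{-1/2}+\left(\frac{\log n}{n}\right)^{1/d}\right\}.$$

This replaces their root mean square by a maximum and their exponent $2/(3d)$ by $1/d$.

That theorem also has a form expressed in terms of $\delta$, which we recover by inserting their truncation into (5). Let $\tilde Z_i$ now be the optimal rigid image of $\hat Z_i$, and put $e_i=\|\tilde Z_i-Z_i\|$. For $t>0$, at most a fraction $\delta^2/t^2$ of the indices have $e_j>t$. So (5) holds with $e_i+t$ in place of $2\eta$, up to an additive error $\delta^2/t^2$. This gives

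$$|T_{2,i}|\le2R_n+K(e_i+t)+\delta^2/t^2.$$

Take $t=\delta^{2/3}$, or let $t\downarrow0$ if $\delta=0$. Then

$$\|T_2\|_n\le2R_n+K\delta+(K+1)\delta^{2/3}=O_p(n^{-1/2}+\delta^{2/3}).$$
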